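\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\Tavg}{T_{\mathrm{avg}}}
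\newcommand{\eps}{\varepsilon}

\title{When Are MDS Encoders Optimal for\\ Generalized Random Access?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized random access problem, the columns of a $k\times n$ generator matrix are sampled uniformly with replacement until $m$ requested information symbols can be decoded. We determine when systematic MDS encoders minimize the expected number of samples, averaged over the requests. Over fields with more than $2kn$ elements, this happens if and only if $(k-m)(n-k)\leq k$. The criterion comes from a sharp inequality, valid for every linear encoder over every finite field, which bounds the time saved on $m$ symbols by an explicit multiple of the time lost on full recovery. For the worst-case request, the same criterion holds at rates at most $1/2$. It fails at every fixed rate in $(1/2,1)$ when $k$ is large. At such rates, MDS encoders are worst-case optimal when $k-m$ lies between a large constant and a small multiple of $\sqrt k$, and over large fields they are beaten once $k-m$ exceeds a large multiple of $\sqrt k$. Finally, over large fields and at rates bounded away from $0$ and $1$, we determine the largest average saving over MDS encoders up to a factor polynomial in $m$. For fixed $m$, fixed rate $R$ and large $k$, it equals $(1-R)^{m(1-R)/R}k$ up to such a factor, and so does the largest worst-case saving.
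\end{abstract}

\medskip
\noindent\textbf{Keywords.} DNA storage; random access; coverage depth; MDS codes; twisted Reed--Solomon codes; polynomial method.

\medskip
\noindent\textbf{MSC 2020.} 94B05, 94B65, 05B35, 60C05.

\section{Introduction}

A DNA storage system is read by drawing strands at random from an unordered pool, so the cost of retrieving data is a random number of reads. Bar-Lev, Sabary, Gabrys and Yaakobi \cite{BSGY} asked how coding can lower this cost. In their model, $k$ information strands are encoded into $n$ strands by a generator matrix $G\in\F_q^{k\times n}$, and each read returns a uniformly random encoded strand. They showed that MDS codes are optimal when all the information is wanted. When a single information strand is wanted, a systematic MDS encoder needs $k$ reads on average, and other encoders need fewer.

Gruica, Petrillo and Zullo \cite{GPZ} joined these two problems by allowing requests for any $m$ information symbols. They asked for the smallest average and worst-case expectations, $T_q^{\mathrm{avg}}(n,k,m)$ and $T_q^{\max}(n,k,m)$. They gave a general lower bound, which meets the systematic MDS value $M_{n,k}(m)$ at $m=k$, and they observed numerically that balanced quasi-arcs beat this value for $k=3$ and $m=2$. Their work raises three questions. At which request size do MDS encoders become optimal? How much must be lost on full recovery in order to gain on partial recovery? How large can the gain be?

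Most earlier work concerns $m=1$; see \cite{GBRY,GMZ,BEGGTY,WY,VZ}. In particular, Wang and Yaakobi \cite{WY} proved that the single-parity encoder is optimal for $m=1$ and $n=k+1$. With no constraint on the length, Hofmeister, Bitar and Yaakobi \cite{HBY} analysed binary fully symmetric encoders under peeling decoding, for fixed $m$ and $k\to\infty$. Their lower bound for $m=1$ was extended to symmetric ensembles under optimal decoding in \cite{BEG}. Requests made of prescribed files are studied in \cite{AGY,BarLev}, and the MDS value also appears in \cite{BarLev}. In the present paper the length is prescribed, and the lower bounds cover all linear encoders, systematic or not.

Our first result answers the second question. For every encoder $G$ over every finite field, the average expectation $\Tavg^{(m)}(G)$ satisfies
\begin{equation}\label{eq:intro}
M_{n,k}(m)-\Tavg^{(m)}(G)\;\leq\;\frac{m\bigl((k-m)(n-k)-k\bigr)}{k^2}\,\Bigl(\Tavg^{(k)}(G)-M_{n,k}(k)\Bigr).
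\end{equation}
For $q>2kn$, an explicit non-MDS encoder attains equality for all $m$ at once. For such $q$ we conclude that
\[
T_q^{\mathrm{avg}}(n,k,m)=M_{n,k}(m)\quad\Longleftrightarrow\quad (k-m)(n-k)\leq k.
\]
The main difficulty is that an arbitrary encoder has no systematic positions to compare with. We supply them by a polynomial interpolation argument, which matches every set of fewer than $k$ columns with a set of positions of a systematic encoder. The algebras in this argument are variants of those of zonotopal algebra \cite{HR,AP,Berget}.

The worst-case problem obeys the same criterion when $k/n\leq1/2$, but it changes above rate $1/2$. If $1/2+\eps\leq k/n\leq1-\eps$ and $k$ is large, no encoder beats the MDS value in the worst case for $56/\eps\leq k-m\leq\eps^2\sqrt k/4$. Over large fields, the MDS value is beaten on average throughout this range, and it is beaten in the worst case once $k-m\geq1+k\sqrt{2/(n-k)}$.

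We then turn to the size of the gain, over sufficiently large fields and at rates bounded away from $0$ and $1$. Whenever the best average saving is positive, it equals
\[
k\binom{n-\lceil d\rceil}{k}\Big/\binom nk,\qquad d=\frac{m(n-k)}k,
\]
up to a factor polynomial in $m$. For fixed $m$, fixed rate and $k\to\infty$, the same holds in the worst case. In particular, at every rate $R\in(0,1)$ there are encoders over large fields for which each information symbol needs at most $(1-c_R)k$ reads on average, with $c_R>0$. The earlier constructions with such a saving that we know of have rate at most $1/2$.

\paragraph{Organization.}
Section~\ref{sec:model} fixes the notation. Section~\ref{sec:comparison} proves the comparison with systematic encoders. Section~\ref{sec:average} proves \eqref{eq:intro} and the optimality criterion. Section~\ref{sec:worst} treats the worst-case problem above rate $1/2$, and Section~\ref{sec:size} estimates the saving. Section~\ref{sec:discussion} lists what remains open.

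\section{The model and the saving over MDS encoders}\label{sec:model}

Throughout, $2\leq k<n$ and $1\leq m\leq k$, and we put
\[
r:=n-k,\qquad v:=k-m.
\]
An \emph{encoder} is a matrix $G\in\F_q^{k\times n}$ of rank $k$, with columns $g_1,\ldots,g_n$. It is \emph{systematic} if $g_i=e_i$ for $i\in[k]$. For $\emptyset\neq I\subseteq[k]$, let $\tau_I(G)$ be the number of independent uniform draws of columns needed until their span contains $e_i$ for all $i\in I$. As in \cite{GPZ}, $\Tavg^{(m)}(G)$ and $\Tmax^{(m)}(G)$ are the average and the maximum of $\E[\tau_I(G)]$ over the sets $I$ of size $m$. Their minima over all encoders are $T_q^{\mathrm{avg}}(n,k,m)$ and $T_q^{\max}(n,k,m)$.

\begin{definition}
For $S\subseteq[n]$, let $V_S:=\langle g_j:j\in S\rangle$ and $\cl(S):=\{j:g_j\in V_S\}$. We set
\[
U(S):=\{i\in[k]:e_i\notin V_S\},\qquad z(S):=|\cl(S)\setminus S|,\qquad w(S):=n-|\cl(S)|.
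\]
The set $S$ is \emph{closed} if $z(S)=0$, and it \emph{recovers} $I$ if $I\cap U(S)=\emptyset$.
\end{definition}

Let $S_s$ consist of the first $s$ \emph{distinct} positions drawn, so that $S_s$ is a uniform $s$-subset of $[n]$. We write $U_s,z_s,w_s$ for the values at $S_s$, and $u_s:=|U_s|$. Sums over $s$ are restricted to $0\leq s\leq n-1$. The passage from $S_s$ to $S_{s+1}$ takes $n/(n-s)$ draws on average, whence
\[
\E[\tau_I(G)]=\sum_s\frac n{n-s}\Pr[I\cap U_s\neq\emptyset].
\]
This is the subset-counting formula of \cite{GBRY,GPZ}. For a systematic MDS encoder it gives
\[
M_{n,k}(m)=\sum_{s<k}\frac n{n-s}\Pr[I\not\subseteq S_s]=\sum_{s<k}\frac n{n-s}\left(1-\binom sm\Big/\binom nm\right).
\]
We use this number as a benchmark whether or not an MDS code exists over $\F_q$. Recall that $M_{n,k}(1)=k$.

\begin{definition}
The \emph{saving} of $G$ on a request $I$ of size $m$ is $\Delta_I:=M_{n,k}(m)-\E[\tau_I(G)]$. Its average over these requests is denoted by $\Delta$. The \emph{excess} of $G$ is $\cE:=\E[\tau_{[k]}(G)]-M_{n,k}(k)$.
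\end{definition}

Let $\pi(u):=\binom{k-u}m/\binom km$, with $\pi(u)=0$ for $u>k-m$. This is the probability that a uniform request avoids $u$ given symbols. It is nonincreasing and convex on the nonnegative integers. We have
\begin{align}
\Delta_I&=\sum_{s<k}\frac n{n-s}\bigl(\Pr[I\cap U_s=\emptyset]-\Pr[I\subseteq S_s]\bigr)-\sum_{s\geq k}\frac n{n-s}\Pr[I\cap U_s\neq\emptyset],\label{eq:DeltaI}\\
\Delta&=\sum_{s<k}\frac n{n-s}\E\bigl[\pi(u_s)-\pi(|[k]\setminus S_s|)\bigr]-\sum_{s\geq k}\frac n{n-s}\E[1-\pi(u_s)],\label{eq:Delta}\\
\cE&=\sum_{s\geq k}\frac n{n-s}\Pr[u_s\geq1].\label{eq:excess}
\end{align}
Thus $\cE\geq0$, with equality exactly for MDS codes. Since the mean waiting time for a set $N$ of $b\geq1$ positions is $n/b$, we also have
\begin{equation}\label{eq:wait}
\sum_{s\geq t}\frac n{n-s}\Pr[S_s\cap N=\emptyset]=\frac nb\Pr[S_t\cap N=\emptyset].
\end{equation}
For $t=k$, the last probability is
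\[
p(b):=\binom{n-b}k\Big/\binom nk=\prod_{j=0}^{b-1}\frac{r-j}{n-j}\quad(0\leq b\leq r),\qquad p(b):=0\quad(b>r).
\]

The equality in the next lemma is a form of the conservation law in \cite[Theorem~1]{GBRY}.

\begin{lemma}\label{lem:balance}
Every encoder satisfies
\begin{equation}\label{eq:balance}
\sum_{s<k}\frac n{n-s}\E[z_s]=\sum_{s\geq k}\frac n{n-s}\E[w_s]\leq r\cE.
\end{equation}
Moreover, for every integer $u_0\geq0$,
\begin{equation}\label{eq:localbalance}
\sum_{s\geq k}\frac{\E[w_s\one_{u_s>u_0}]}{n-s}\leq\sum_{s<k}\frac{\E[z_s\one_{u_s>u_0}]}{n-s}.
\end{equation}
\end{lemma}

\begin{proof}
Given $S_s$, the step to $S_{s+1}$ raises the rank with probability $w_s/(n-s)$ and preserves it with probability $z_s/(n-s)$. On every sample path, the number of rank-preserving steps with $s<k$ and the number of rank-raising steps with $s\geq k$ both equal $k-\dim V_{S_k}$. This gives the equality in \eqref{eq:balance}. The inequality holds because $w_s\leq r\one_{u_s\geq1}$ for $s\geq k$.

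For \eqref{eq:localbalance}, count only the steps with $u_s>u_0$. If $u_k\leq u_0$, no step with $s\geq k$ is counted. If $u_k>u_0$, every step with $s<k$ is counted. In both cases the inequality holds on the sample path.
\end{proof}

\section{Comparison with systematic encoders}\label{sec:comparison}

If $G$ is systematic, a set $S$ recovers at most $z(S)$ symbols besides those in $S\cap[k]$. We show that, up to a permutation of the $s$-sets, every encoder has this property.

\begin{theorem}\label{thm:comparison}
Let $G$ be any encoder and let $0\leq s\leq k-1$. There is a permutation $S\mapsto S^*$ of the $s$-subsets of $[n]$ such that the numbers
\[
\zeta(S):=\bigl|\{i\in[k]:e_i\in V_S,\ i\notin S^*\}\bigr|
\]
satisfy
\[
\zeta(S)\leq z(S)\quad\text{for all }S,\qquad\text{and}\qquad\sum_{|S|=s}\zeta(S)\leq\frac s{s+1}\sum_{|S|=s}z(S).
\]
\end{theorem}

We work over the algebraic closure $\K$ of $\F_q$, which does not affect linear dependence. Let $\cP_t$ be the space of forms of degree $t$ in $s+1$ variables over $\K$. Linear forms are \emph{in general position} if every $s+1$ or fewer of them are independent. For a family $(\ell_j)$ of linear forms, write $\ell_Y:=\prod_{j\in Y}\ell_j$.

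\begin{lemma}\label{lem:lagrange}
Let $(\ell_j)_{j\in F}$ be $s+t$ linear forms in general position. For each $s$-set $S\subseteq F$, let $c_S\neq0$ be a common zero of the forms indexed by $S$. Then the products $\ell_{F\setminus S}$ form a basis of $\cP_t$, and the evaluations at the points $c_S$ form a basis of its dual.
\end{lemma}

\begin{proof}
We have $\ell_{F\setminus S}(c_{S'})\neq0$ if and only if $S=S'$, and $\dim\cP_t=\binom{s+t}s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Choose a linear map $\varphi:\K^k\to\cP_1$ which is injective on the span of every $s+1$ of the vectors $g_1,\ldots,g_n,e_1,\ldots,e_k$. Put $\ell_j:=\varphi(g_j)$ and $\lambda_i:=\varphi(e_i)$. Extend $\lambda_1,\ldots,\lambda_k$ to forms $\lambda_1,\ldots,\lambda_n$ in general position.

\smallskip
\emph{Step 1: local algebras.}
Let $\cF$ be the family of closures of $s$-sets. For $F\in\cF$, put $t_F:=|F|-s$, and let $n_F$ be the number of $s$-sets with closure $F$. The space $\varphi(V_F)$ has dimension at most $s$ and contains no $\ell_j$ with $j\notin F$. Hence there is a point $o_F\neq0$ at which $\varphi(V_F)$ vanishes and no $\ell_j$ with $j\notin F$ vanishes.

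Choose coordinates $x_0,\ldots,x_s$, depending on $F$, such that $o_F=(1,0,\ldots,0)$. The forms in $\varphi(V_F)$ then involve only $x_1,\ldots,x_s$. Call $Y\subseteq F$ a \emph{cut} of $F$ if $V_{F\setminus Y}\neq V_F$, and define the graded local algebra
\[
A_F:=\K[x_1,\ldots,x_s]\Big/\Bigl((x_1,\ldots,x_s)^{t_F+1}+(\ell_Y:Y\text{ a cut of }F)\Bigr).
\]

We claim that $\dim A_F\geq n_F$. Setting $x_0=1$ identifies $A_F$, as a vector space, with the cokernel of
\[
\bigoplus_{Y\text{ a cut},\ |Y|\leq t_F}\cP_{t_F-|Y|}\longrightarrow\cP_{t_F},\qquad(f_Y)\longmapsto\sum_Yf_Y\ell_Y.
\]
Keep the family of cuts fixed and let the forms $\ell_j$, $j\in F$, vary in $\cP_1$. The rank of this map is largest on a nonempty Zariski-open set, so it is largest for some family in general position. An $s$-set $S$ with closure $F$ meets every cut. For a family in general position, the image therefore vanishes at $n_F$ of the points $c_S$, and it has codimension at least $n_F$ by Lemma~\ref{lem:lagrange}. This proves the claim.

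\smallskip
\emph{Step 2: interpolation.}
Consider the linear map
\[
\Phi:\cP_{n-s}\longrightarrow\bigoplus_{F\in\cF}A_F
\]
whose $F$-component sets $x_0=1$ in the coordinates chosen for $F$. The subspace $\ell_{[n]\setminus F}\cP_{t_F}$ of $\cP_{n-s}$ maps onto $A_F$, because $\ell_{[n]\setminus F}$ is a unit there. It maps to zero in $A_{F'}$ whenever $F'\not\subseteq F$, because $F'\setminus F$ is then a cut of $F'$. By induction along inclusion, the image of $\Phi$ contains every summand $A_F$. Consequently
\[
\binom ns=\dim\cP_{n-s}\geq\sum_F\dim A_F\geq\sum_Fn_F=\binom ns.
\]
So $\Phi$ is an isomorphism, and $\dim A_F=n_F$ for every $F$.

\smallskip
\emph{Step 3: the permutation.}
Let $O_F$ be the basis of standard monomials of $A_F$ for some monomial order. It is closed under taking divisors, and its members have degree at most $t_F$. Label them as $\mu_S$, where $S$ runs through the $n_F$ sets of size $s$ with closure $F$. In $\cP_{n-s}$, use the basis $\{\lambda_{[n]\setminus T}:|T|=s\}$ given by Lemma~\ref{lem:lagrange}. A nonzero term in the determinant of $\Phi$ yields a permutation $S\mapsto S^*$ such that $\mu_S$ occurs in $\Phi(\lambda_{[n]\setminus S^*})$.

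Let $F=\cl(S)$. Each index $i$ counted by $\zeta(S)$ contributes to $\lambda_{[n]\setminus S^*}$ a factor $\lambda_i\in\varphi(V_F)$, which is homogeneous of degree one in $A_F$. Therefore
\[
\zeta(S)\leq\deg\mu_S\leq t_F=z(S).
\]

Finally, fix $1\leq i\leq s$ and group the monomials of $O_F$ by their exponents outside $x_i$. In a group where these exponents sum to $b$, the exponent of $x_i$ runs through $0,1,\ldots,a$ for some $a\leq t_F-b$. Its mean $a/2$ is at most the mean $t_F-b-a/2$ of $t_F-\deg\mu$. Summing over the groups and over $i$ gives
\[
\sum_{\mu\in O_F}\deg\mu\leq s\sum_{\mu\in O_F}(t_F-\deg\mu),
\]
that is, $\sum_{\mu\in O_F}\deg\mu\leq\frac s{s+1}n_Ft_F$. Summing over $F$ completes the proof.
\end{proof}

Since $|[k]\setminus S^*|\leq|U(S)|+\zeta(S)$, and $S_s^*$ is uniformly distributed, \eqref{eq:Delta} gives
\begin{equation}\label{eq:master}
\Delta\leq\sum_{s<k}\frac n{n-s}\E\bigl[\pi(u_s)-\pi(u_s+\zeta(S_s))\bigr]-\sum_{s\geq k}\frac n{n-s}\E[1-\pi(u_s)]
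\end{equation}
for every encoder. We also need the case of closed sets, which can be deduced from Lov\'asz's subspace version of the Bollob\'as inequality \cite{Lovasz} as well.

\begin{corollary}\label{cor:closed}
Let $W\leq\F_q^k$ have dimension $m$, and let $s\leq k-1$. At most $\binom{n-m}{s-m}$ closed $s$-sets $S$ satisfy $W\subseteq V_S$.
\end{corollary}

\begin{proof}
After a change of basis, $W=\langle e_1,\ldots,e_m\rangle$. Each such $S$ has $\zeta(S)=0$, so $[m]\subseteq S^*$.
\end{proof}

\section{The average problem}\label{sec:average}

\subsection{Partial recovery against full recovery}

\begin{theorem}\label{thm:tradeoff}
Every encoder over every finite field satisfies
\begin{equation}\label{eq:tradeoff}
\Delta\leq\frac{m(vr-k)}{k^2}\,\cE.
\end{equation}
In particular, if $(k-m)(n-k)\leq k$, then $\Tmax^{(m)}(G)\geq\Tavg^{(m)}(G)\geq M_{n,k}(m)$.
\end{theorem}

\begin{proof}
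For $s<k$ we have $u_s\geq1$. By the convexity of $\pi$ and Theorem~\ref{thm:comparison},
\[
\E\bigl[\pi(u_s)-\pi(u_s+\zeta(S_s))\bigr]\leq\bigl(\pi(1)-\pi(2)\bigr)\E[\zeta(S_s)]\leq\frac{mv}{k(k-1)}\cdot\frac{k-1}k\,\E[z_s].
\]
By \eqref{eq:balance}, the first sum in \eqref{eq:master} is thus at most $mvr\cE/k^2$. Since $1-\pi(u)\geq m/k$ for $u\geq1$, the second sum is at least $m\cE/k$ by \eqref{eq:excess}.
\end{proof}

\begin{remark}
For $n=k+1$, the condition holds for every $m$. So the single-parity encoder is optimal for every request size and over every finite field. The case $m=1$ is due to \cite{WY}.
\end{remark}

\subsection{Encoders with large dual distance}

The following formula extends a computation made in \cite{BLMS} for single coordinates of sparse paving matroids.

\begin{lemma}\label{lem:paving}
Let $G$ be systematic, with every $k-1$ columns independent. Then $\Delta_I$ is a sum over the hyperplanes of $\F_q^k$ that contain at least $k$ columns. If such a hyperplane contains $k-1+h$ columns, and $b:=r+1-h$, it contributes
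\[
np(b)\frac{1-\rho(h)}h,\qquad\text{where}\quad\rho(h):=\binom{k-1}m\Big/\binom{k-1+h}m=\prod_{j=0}^{h-1}\frac{v+j}{k+j},
\]
when it contains $e_i$ for all $i\in I$, and it contributes $-np(b)/b$ otherwise. For $h=1$, these contributions are $n/\binom nk$ times $m/k$ and $-1/r$, respectively.
\end{lemma}

\begin{proof}
We use \eqref{eq:DeltaI}. A closed set recovers $I$ only if it contains $I$, and all sets of size at most $k-2$ are closed. So the first sum comes from the $(k-1)$-sets which do not contain $I$ and which span a hyperplane as above that contains $e_i$ for all $i\in I$. Each such hyperplane has $\binom{k-1+h}{k-1}(1-\rho(h))$ of these sets. Each set has weight
\begin{equation}\label{eq:kappa}
\kappa:=\frac n{(r+1)\binom n{k-1}}=\frac n{k\binom nk},
\end{equation}
and $\binom{k-1+h}{k-1}=\frac kh\binom{n-b}k$. This gives the first contribution. A non-spanning set of size at least $k$ spans exactly one of the hyperplanes, so \eqref{eq:wait} gives the second.
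\end{proof}

\begin{example}
A balanced quasi-arc of weight $x$ \cite{GMZ} has $k=3$ and $n=3x+3$. Three lines contain $x+2$ of its points, and every other line contains at most two. For $|I|=2$, Lemma~\ref{lem:paving} gives
\[
\Delta_I=np(2x+1)\left(\frac{x+3}{(x+1)(x+2)}-\frac2{2x+1}\right)=\frac{x(x-1)}{(2x+1)(3x+1)(3x+2)}.
\]
So the advantage observed numerically in \cite{GPZ} holds for all $x\geq2$, as asked there. The tie at $x=1$ lies on the boundary $vr=k$.
\end{example}

Our extremal encoders generate twisted Reed--Solomon codes \cite{BPR}. Their dependent $k$-sets are prescribed by a subset sum, as in the constant-weight codes of \cite{GS}.

\begin{lemma}\label{lem:twisted}
Let $a_1,\ldots,a_n$ be distinct integers in $[0,D]$, and let $c$ be an integer in $[0,kD]$ different from $a_1+\cdots+a_k$. If $q-1>kD$, there is a systematic encoder over $\F_q$ with the following properties. Every $k-1$ columns are independent, no hyperplane contains $k+1$ columns, and a $k$-set $S$ is dependent exactly when $\sum_{j\in S}a_j=c$.
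\end{lemma}

\begin{proof}
Let $\gamma$ be a primitive element of $\F_q$, put $y_j:=\gamma^{a_j}$, and take the columns
\[
\bigl(y_j,\ y_j^2,\ \ldots,\ y_j^{k-1},\ 1+(-1)^k\gamma^{-c}y_j^k\bigr)^{\mathsf T}.
\]
The first $k-1$ rows show that every $k-1$ columns are independent. The determinant of a $k$-set $S$ is, up to sign, a nonzero Vandermonde determinant times $1-\gamma^{-c}\prod_{j\in S}y_j$. It vanishes exactly when $\sum_{j\in S}a_j=c$. Two $k$-subsets of a $(k+1)$-set have different sums, so no hyperplane contains $k+1$ columns. Finally, multiply on the left by the inverse of the first $k$ columns.
\end{proof}

\subsection{The optimality criterion}

\begin{theorem}\label{thm:criterion}
Let $q>2kn$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item There is an encoder with $\cE>0$ which attains equality in \eqref{eq:tradeoff} for every $m$.
\item We have $T_q^{\mathrm{avg}}(n,k,m)=M_{n,k}(m)$ if $(k-m)(n-k)\leq k$, and $T_q^{\mathrm{avg}}(n,k,m)<M_{n,k}(m)$ otherwise.
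\item If $n\geq2k$, statement (ii) also holds for $T_q^{\max}(n,k,m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:twisted} with $a_i=i$ for $i\in[k]$, $a_{k+j}=2k+j$ for $j\in[r]$, $D=n+k$ and $c=\binom{k+1}2+2k$. Exchanging an element of $[k]$ for one outside $[k]$ raises the sum by at least $k+1$. Hence the dependent $k$-sets are exactly
\[
([k]\setminus\{i\})\cup\{k+i\},\qquad1\leq i\leq L:=\min\{k,r\}.
\]
By Lemma~\ref{lem:paving},
\[
\Delta_I=\frac n{\binom nk}\left(\frac mk\,|[L]\setminus I|-\frac1r\,|[L]\cap I|\right).
\]
Averaging over $I$, and taking $I=[k]$ for the excess, we get
\[
\Delta=\frac{nL}{\binom nk}\cdot\frac mk\left(\frac vk-\frac1r\right),\qquad\cE=\frac{nL}{r\binom nk}.
\]
This proves (i). Reed--Solomon codes of length $n$ exist over $\F_q$, so (ii) follows from (i) and Theorem~\ref{thm:tradeoff}. If $n\geq2k$, then $L=k$ and $\Delta_I=\Delta$ for all $I$, which gives (iii).
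\end{proof}

\section{The worst-case problem above rate one half}\label{sec:worst}

When $r<k$, the encoder of Theorem~\ref{thm:criterion} favours only those requests which omit one of the first $r$ symbols. We first give a construction that treats all requests alike.

\begin{proposition}\label{prop:pairs}
Suppose that $r\geq2\lceil\sqrt{2k}\rceil$ and $k-m\geq1+k\sqrt{2/r}$. Then $T_q^{\max}(n,k,m)<M_{n,k}(m)$ for $q>42kn$.
\end{proposition}

\begin{proof}
Let $t:=\lceil\sqrt{2k}\rceil$, so that $t(t-1)\leq3k$. In Lemma~\ref{lem:twisted}, take $a_i=i$ for $i\in[k]$ and $c=\binom{k+1}2+35k$. Give the other positions the values
\[
14k+x\quad(0\leq x<t),\qquad21k+ty\quad(0\leq y<t),\qquad42k+j\quad(1\leq j\leq r-2t).
\]
Exchanging an element of $[k]$ for a position of these three kinds raises the sum by an amount in $[13k,17k]$, $[20k,24k]$ and $[41k,\infty)$, respectively. A total of $35k$ requires exactly two exchanges, one of each of the first two kinds. If $i$ and $i'$ are removed, the condition becomes $x+ty=i+i'$, which has exactly one solution. So every pair in $[k]$ is omitted by exactly one dependent $k$-set, and Lemma~\ref{lem:paving} gives
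\[
\frac{\binom nk}n\Delta_I=\frac mk\binom v2-\frac1r\left(\binom k2-\binom v2\right)=\frac m{2kr}\bigl(rv(v-1)-k(k+v-1)\bigr).
\]
This is positive, since $rv(v-1)>2k^2$.
\end{proof}

At a fixed rate, the proposition needs $k-m$ to be of order at least $\sqrt k$. Above rate $1/2$, this order cannot be lowered.

\begin{theorem}\label{thm:worst}
Let $0<\eps\leq1/4$, and let $k$ be sufficiently large in terms of $\eps$. If
\[
\frac12+\eps\leq\frac kn\leq1-\eps\qquad\text{and}\qquad\frac{56}\eps\leq k-m\leq\frac{\eps^2}4\sqrt k,
\]
then every encoder over every finite field has $\Tmax^{(m)}(G)\geq M_{n,k}(m)$. Consequently, for $q>2kn$,
\[
T_q^{\mathrm{avg}}(n,k,m)<T_q^{\max}(n,k,m)=M_{n,k}(m).
\]
\end{theorem}

The idea is that an encoder which saves on every request must have many rows of low weight, and must be almost systematic. The zeros of these rows then crowd into $r<k$ columns and create too many dependent $k$-sets.

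\begin{proof}
The last assertion follows from the first and Theorem~\ref{thm:criterion}, since $vr>k$. Put $\eta:=\eps/2$, so that
\[
\eps k\leq r\leq(1-\eta)^3k,\qquad28/\eta\leq v\leq\eta^2\sqrt k.
\]
Suppose that $\Delta_I>0$ for all $I$ of size $m$. We may assume that no column is zero, since replacing a zero column cannot delay recovery.

Let $D_I$ be $\binom{r+v}{v-1}$ minus the number of closed $(k-1)$-sets that recover $I$. By Corollary~\ref{cor:closed} and \eqref{eq:DeltaI}, we have $D_I\geq0$ and
\begin{equation}\label{eq:worstI}
0<\sum_{s<k}\frac n{n-s}\Pr[z_s\geq1,\ I\cap U_s=\emptyset]-\sum_{s\geq k}\frac n{n-s}\Pr[I\cap U_s\neq\emptyset]-\kappa D_I,
\end{equation}
with $\kappa$ as in \eqref{eq:kappa}. Let $\cN$ be the number of dependent $k$-sets. The term $s=k$ of \eqref{eq:excess} gives $\cE/\kappa\geq k\cN/r$.

\smallskip
\emph{Step 1: the row weights.}
Write the weight of row $i$ as $r+1-h_i$. The hyperplane $\Pi_i:=\langle e_j:j\neq i\rangle$ then contains $k-1+h_i$ columns. Let $Q_i$ be the number of non-closed $(k-1)$-sets spanning $\Pi_i$, and put $B(h):=\binom{k-1+h}h$. Then $Q_i=0$ if $h_i\leq0$, and $Q_i\leq B(h_i)$ otherwise.

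Let $X$ consist of $\lceil\eta k\rceil$ indices with the smallest values of $Q_i$. Put $Q:=\max_{i\in X}Q_i$ and $\theta:=v/|X|$, so that $\theta+r\theta^2\leq\eta$. We average \eqref{eq:worstI} over the requests $I$ whose complement lies in $X$. Such a request avoids a given set $U$ with probability at most $\theta^{|U|}$, and never does so unless $U\subseteq X$. For $s<k$, the equality $U_s=\{i\}$ means that $s=k-1$ and $V_{S_s}=\Pi_i$. Using \eqref{eq:balance} for the terms with $u_s\geq2$, we obtain
\[
0<\kappa vQ+\theta^2r\cE-(1-\theta)\cE,\qquad\text{whence}\qquad(1-\eta)\cE/\kappa<vQ.
\]

In particular $Q>0$. Let $h$ be the least positive integer with $B(h)\geq Q$. At least $(1-\eta)k$ rows have $Q_i\geq Q$, and these rows have $h_i\geq h$. For each of them, double counting shows that at least $hQ/k$ sets of size $k$ span $\Pi_i$. So $\cN\geq(1-\eta)hQ$. Combining the inequalities gives
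\begin{equation}\label{eq:hN}
h<(1-\eta)v,\qquad\cN\leq\cE/\kappa<2vB(h).
\end{equation}
Moreover, $h_i\leq h+1$ for every $i$. Otherwise $\Pi_i$ alone would give $\cN\geq\binom{k+h+1}k\geq(k/v)B(h)>2vB(h)$.

We record one estimate. If $t$ is an integer with $28/\eta\leq t\leq v$ and $h\leq(1-\eta/2)t$, then $r/t\geq\sqrt k$. For $k^{\eta/8}\geq1/\eps$ it follows that
\begin{equation}\label{eq:binom}
\frac1{B(h)}\binom{r+t-1}{t-1}\geq\Bigl(\frac rk\Bigr)^h\Bigl(\frac rt\Bigr)^{t-1-h}\geq\eps^tk^{\eta t/4-1/2}\geq k^3.
\end{equation}

\smallskip
\emph{Step 2: the supports of any $v$ rows cover at most $r+v$ positions.}
Let $I$ be the complement of the $v$ rows, and let $y$ be the number of columns in $W:=\langle e_i:i\in I\rangle$. We must show that $y\geq m$. Suppose that $y\leq m-1$.

A closed $(k-1)$-set recovering $I$ contains $k-1-y$ of the $n-y$ columns outside $W$. By Corollary~\ref{cor:closed} applied to $W+\langle g_j\rangle$, each such column $g_j$ lies in at most $\binom{r+v-1}{v-2}$ of these sets. Their number is therefore at most
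\[
\frac{n-y}{k-1-y}\binom{r+v-1}{v-2}\leq\frac{r+v+1}v\binom{r+v-1}{v-2}=\left(1-\frac{r+1}{v(r+v)}\right)\binom{r+v}{v-1}.
\]
By \eqref{eq:binom} with $t=v$, we get $D_I\geq k^3B(h)/(2v)$. But \eqref{eq:worstI}, \eqref{eq:balance} and \eqref{eq:hN} give $D_I<r\cE/\kappa<2rvB(h)$. This is a contradiction, as $4rv^2<k^3$.

\smallskip
\emph{Step 3: most rows are in systematic form.}
Every row has weight at least $r-h$, and $v-h>\eta v\geq28$. Start from one row, and keep adding rows which have at least two nonzero entries outside the positions covered so far. A set of $v$ such rows would cover at least $r-h+2(v-1)>r+v$ positions, so the process stops earlier. We obtain a set of at most $r+v$ positions outside which every row has at most one nonzero entry.

The remaining columns number at least $k-v$ and have disjoint nonempty supports. So at least $k-2v$ of them have weight one. Thus there is a set $K$ of at least $k-2v$ rows such that each $i\in K$ has a \emph{private} column, which is a nonzero multiple of $e_i$. We fix one private column for each $i\in K$.

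For $i\in K$, let $Y_i$ be the support of row $i$ without its private column. Then $|Y_i|=r-h_i\geq r-h-1$. By Step 2, any $v$ of the sets $Y_i$ cover at most $r$ positions. If all of them together covered more than $r$ positions, then at most $h+3\leq v$ of them would already do so. Hence they all lie in one set $Y$ of $r$ non-private positions.

\smallskip
\emph{Step 4: there are too many dependent sets.}
For $j\in Y$, let $t_j$ be the number of rows of $K$ that vanish in column $j$. Row $i\in K$ has $h_i$ zeros in $Y$, and at least $(1-\eta)k-2v\geq(1+\eta)r$ rows of $K$ have $h_i\geq h$. Therefore
\begin{equation}\label{eq:tj}
\sum_{j\in Y}t_j\geq(1+\eta)hr.
\end{equation}
Suppose that $t_j\geq1$. The rows counted by $t_j$ are supported on the set $W_j$ formed by $Y\setminus\{j\}$ and their $t_j$ private columns. A $k$-set whose complement lies in $W_j$ contains only $t_j-1$ positions of $W_j$, so it is dependent. Thus $\cN\geq\binom{r+t_j-1}{t_j-1}$.

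If $h\geq28/\eta$, put $t:=\lceil(1+\eta)h\rceil\leq v$. Some $t_j$ is at least $t$, so \eqref{eq:binom} gives $\cN\geq k^3B(h)$. This contradicts \eqref{eq:hN}.

If $h<28/\eta$, then \eqref{eq:hN} gives $\cN=O_\eps(k^{h+1/2})$. This rules out $t_j\geq h+2$. By \eqref{eq:tj}, at least $\eta r$ columns then have $t_j=h+1$. For each of them, $W_j$ has $\binom{r-1}h$ subsets of size $r$ that contain its $h+1$ private columns. Such a subset omits exactly $h+1$ elements of $Y$, one of which is $j$, so it arises from at most $h+1$ columns. Hence
\[
\cN\geq\frac{\eta r}{h+1}\binom{r-1}h=\Omega_\eps(k^{h+1}),
\]
which is again a contradiction for large $k$.
\end{proof}

\section{The size of the saving}\label{sec:size}

In this section we put
\[
d:=\frac{mr}k,\qquad P:=p(\lceil d\rceil).
\]

\begin{theorem}\label{thm:size}
For every $\eps>0$ there are $c,C>0$ with the following property. If $\eps\leq k/n\leq1-\eps$, if $(k-m)(n-k)>k$, and if $q$ is sufficiently large in terms of $n$, then
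\[
c\,m^{-C}kP\leq M_{n,k}(m)-T_q^{\mathrm{avg}}(n,k,m)\leq C\,m\,kP.
\]
The upper bound holds for every $q$.
\end{theorem}

In the two parts of the proof, $c$ and $C$ denote positive constants which depend only on $\eps$ and may change from line to line.

\subsection{The upper bound}

\begin{lemma}\label{lem:tail}
For every encoder and all integers $1\leq u\leq k$ and $u\leq b\leq n$,
\[
\Pr[\,u_s=u\text{ and }w_s\geq b\text{ for some }s\,]\leq\binom ku\binom bu\,p(b-u).
\]
\end{lemma}

\begin{proof}
Fix a $u$-set $J\subseteq[k]$ and project all columns onto the coordinates in $J$. Let $X_t$ be the rank of the projected columns of $S_t$, and let $W_t$ be the number of projected columns outside their span. Then $W_t$ is nonincreasing, and $X_t$ increases with conditional probability $W_t/(n-t)$.

The Markov chain $|S_t\cap[b]|$ increases with conditional probability at most $b/(n-t)$. We can therefore couple a copy $Z_t$ of it with the sampling so that, as long as $W_t\geq b$, it increases only when $X_t$ does.

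If $U_s=J$, then $V_{S_s}$ contains the kernel of the projection. Hence $W_s=w_s$ and $X_s\leq\min\{s,k\}-k+u$. If also $w_s\geq b$, then $Z_s\leq X_s$, and so $Z_k\leq Z_s+\max\{k-s,0\}\leq u$. Finally, $\Pr[Z_k\leq u]\leq\binom bup(b-u)$. Summing over $J$ proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:size}]
If $m$ is bounded, then $P\geq c$ and $\Delta\leq M_{n,k}(m)\leq kn/r$, so the bound holds. We may thus assume that $m$ and $d$ are large in terms of $\eps$.

Put $f(u):=r(1-\pi(u))$, so that $f(1)=d$. For $u<k$, its increments are
\[
\delta_u:=f(u+1)-f(u)=r\binom{k-u-1}{m-1}\Big/\binom km\geq d\,\pi(u),
\]
and they vanish for $u\geq k$. They form a nonincreasing log-concave sequence with $\delta_0=d$. Let $u_0$ be the largest index with $\delta_{u_0}>1/2$. By \eqref{eq:master} and the equality in \eqref{eq:balance},
\[
\frac rn\Delta\leq\sum_{s<k}\frac{\E[r\pi(u_s)-r\pi(u_s+z_s)-z_s]}{n-s}+\sum_{s\geq k}\frac{\E[w_s-f(u_s)]}{n-s}.
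\]

When $u_s>u_0$, the first integrand is at most $-z_s/2$. The second is at most $w_s/2$, since $f(u_s)\geq r/2\geq w_s/2$. By \eqref{eq:localbalance}, these terms have nonpositive total.

When $u_s\leq u_0$, both integrands are at most $w_s-f(u_s)$, because $z_s\geq r-w_s$ for $s<k$. Call $s$ \emph{critical} if $1\leq u_s\leq u_0$ and $w_s>f(u_s)$. Then $r\Delta/n$ is at most the expected number of critical steps which raise the rank. Let $u^*$ be the value of $u_s$ at the first critical $s$, and let $u^*=0$ if there is none. The codimension of $V_{S_s}$ is at most $u_s$, so
\[
\Delta\leq\frac nr\,\E[u^*].
\]
We split the possible values $u$ of $u^*$ into three ranges.

\smallskip
\emph{The value $u=1$.}
Here $S_{k-1}$ avoids the support of a row of weight at least $b:=\lceil d\rceil\leq r$. This has probability at most
\[
kP\,\frac{r+1}{r+1-b}\leq k(b+1)P\leq CmkP.
\]

\smallskip
\emph{The range $2\leq u\leq k/m^2$.}
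Bonferroni's inequality gives $f(u)\geq ud(1-um/(2k))\geq ua$, where $a:=\lfloor d-r/k\rfloor$. In this range $d\leq r/m$, so $p(a-1)\leq CP$. Apply Lemma~\ref{lem:tail} with $b=ua$, and use $p(x+y)\leq p(x)p(y)$. We get
\[
\Pr[u^*=u]\leq\bigl(e^2ka\,p(a-1)/u\bigr)^u\leq(A/u)^u,\qquad A:=CmkP.
\]
The values $u\leq2A$ contribute at most $2A$ to $\E[u^*]$. The others contribute at most $A\sum_{u\geq2}2^{1-u}=A$.

\smallskip
\emph{The range $2\leq u\leq u_0$ with $u>k/m^2$.}
By log-concavity, $\delta_j\geq\sqrt{d/2}$ for $j\leq u_0/2$. Hence
\[
f(u)\geq d+\lfloor u/2\rfloor\sqrt{d/2}\geq d+u\sqrt d/5.
\]
Put $a:=\lfloor\sqrt d/5\rfloor-2$, and apply Lemma~\ref{lem:tail} with $b=\lceil d\rceil+u(a+1)\leq f(u)$. We have $\binom ku\leq(em^2)^u$, $\binom bu\leq(Cm)^u$ and $p(b-u)\leq P(1-\eps)^{au}$. As $m$ is large,
\[
\Pr[u^*=u]\leq P\bigl(Cm^3(1-\eps)^a\bigr)^u\leq2^{-u}P.
\]
This range contributes at most $2P$. Altogether $\E[u^*]\leq CmkP$.
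\end{proof}

\subsection{Encoders with light rows}

Choose a set $\Lambda\subseteq[k]$ of \emph{light} rows, and for each $i\in\Lambda$ a support $N_i\subseteq[n]$ with $N_i\cap[k]=\{i\}$. The other rows are \emph{full}: they are supported on their systematic position and on all $r$ parity positions. Fill the permitted parity entries with indeterminates. For large $q$, these can be specialized in $\F_q$ so that every nonzero minor stays nonzero. We call the resulting systematic encoder \emph{generic}.

Let $G_S$ be the submatrix formed by the columns in $S$. Then $U(S)$ is the set of rows that occur in a linear dependence among the rows of $G_S$. Let $U^0(S)$ be the set of rows that occur in a dependence among the light rows alone, and put $\nu(S):=|\{i\in\Lambda:N_i\cap S=\emptyset\}|$.

\begin{lemma}\label{lem:generic}
For a generic encoder, $U(S)=U^0(S)$ whenever $|S|+\nu(S)\geq k$.
\end{lemma}

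\begin{proof}
The rows indexed by $S\cap[k]$ occur in no dependence. Delete them together with their systematic columns, and delete the $\nu(S)$ light rows that vanish on $S$. The remaining matrix has at least as many columns as rows. Its full rows are generic, so they are independent modulo its light rows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:size}]
For bounded $k$ there are finitely many triples $(n,k,m)$, and Theorem~\ref{thm:criterion} gives a positive saving for each. So let $k$ be large.

\smallskip
\emph{The case $m\leq k^{1/3}$.}
Let $b:=\lceil d\rceil+a$, where $a$ is a large constant integer. Take $L:=\lfloor r/b^2\rfloor$ light rows with disjoint supports of size $b$. Then $|U^0(S)|=\nu(S)\leq L$, and $\pi(L)\geq1-Lm/k\geq1-1/b$.

The integrands in the first sum of \eqref{eq:Delta} are nonnegative. By Lemma~\ref{lem:generic}, those with $k-\nu(S_k)\leq s<k$ are at least $1-1/b-\pi(|[k]\setminus S_k|)$. Given that $S_k$ avoids $N_i$, it contains a fixed request with probability at most
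\[
\bigl(k/(n-b)\bigr)^m\leq\beta:=(1-\eps/2)^m.
\]
So the first sum is at least $\frac n{r+L}Lp(b)(1-1/b-\beta)$. By \eqref{eq:wait}, the second sum is at most $\frac mkL\frac nbp(b)$. Therefore
\[
\Delta\geq\frac nr\,Lp(b)\left(1-\beta-\frac{d+2}b\right).
\]
Since $d\beta\leq C$ and $1-\beta\geq\eps/2$, the last factor is at least $1/b$ when $a$ is large. As $p(b)\geq cP$, we get $\Delta\geq ckP/m^3$.

\smallskip
\emph{The case $m>k^{1/3}$.}
Now $n\leq Cm^3$, so it suffices to show that $\Delta\geq P/n^6$. Take a single light row, of weight $b=r+1-h$ with $h\geq1$. By Lemma~\ref{lem:generic}, every $k-1$ columns are independent, and the only hyperplane with at least $k$ columns is the one on which this coordinate vanishes. Lemma~\ref{lem:paving} gives
\[
\Delta=\frac nr\,p(b)\left(\frac{r-d}h\bigl(1-\rho(h)\bigr)-\frac db\right).
\]
If $r-d\leq4$, take $h=1$. Then $\Delta=np(r)m(vr-k)/(k^2r)\geq p(r)/k^2\geq P/n^6$.

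If $r-d>4$, take $b=\lceil d\rceil+2$, so that $2\leq(r-d)/2\leq h\leq r-d$. The last factor is at least $2/b-\rho(h)$. For $v\leq k^{1/3}$ we have $\rho(h)\leq((v+1)/k)^2\leq1/n$. For $v>k^{1/3}$ we have $\rho(h)\leq e^{-mh/n}\leq e^{-\eps mv/(2k)}\leq1/n$. In both cases $\Delta\geq p(b)/n\geq P/n^3$.
\end{proof}

\subsection{A worst-case saving at every rate}

In the constructions above, a request that contains a light row bears the whole cost of that row. To save on every request, we make almost all rows light.

\begin{theorem}\label{thm:rate}
For every $R\in(0,1)$ there are $c,C>0$ with the following property. Fix $m$, let $k\to\infty$ with $k/n\to R$, and let $q$ be sufficiently large in terms of $n$. Then, for all large $k$,
\[
c\,m^{-C}\leq\frac{M_{n,k}(m)-T_q^{\max}(n,k,m)}{(1-R)^{m(1-R)/R}\,k}\leq\frac{M_{n,k}(m)-T_q^{\mathrm{avg}}(n,k,m)}{(1-R)^{m(1-R)/R}\,k}\leq C\,m.
\]
\end{theorem}

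\begin{proof}
The upper bound follows from Theorem~\ref{thm:size}, since $P\leq(r/n)^d$. For the lower bound, put
\[
x:=1-R,\qquad d_0:=\frac{mx}R,\qquad b:=\lceil d_0+a\log(2m)\rceil,\qquad\eta:=\frac{6\log b}{Rb},
\]
and $s_0:=k-\lfloor(1-2\eta)x^bk\rfloor$. Here $\log$ is the natural logarithm, and $a$ is a large constant depending only on $R$. In particular, $b$ is large. Implied constants depend only on $R$ and not on $a$, while $o(1)$ refers to $k\to\infty$.

Start with $\lfloor(1-\eta)k\rfloor$ light rows. Let each of them choose $b-1$ parity positions uniformly and independently, with replacement. For a light row $i$, put
\[
X_i:=\sum_{s\geq s_0}\frac n{n-s}\Pr\bigl[i\in U^0(S_s),\ N_i\cap S_s\neq\emptyset\bigr].
\]
We first show that the mean of $X_i$ over the choice of the supports is $O(b^2x^{2b}n)$.

Fix $S=S_s$. Let $y$ be the number of parity positions in $S$, and let $L$ be the number of light rows outside $S$. With probability $1-o(1)$, the set $S_{s_0}$, and hence every later $S_s$, satisfies
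\begin{equation}\label{eq:typical}
y\geq(R-x^b)r,\qquad y-L\geq R\eta r/2.
\end{equation}
If the event in the definition of $X_i$ occurs, then $i$ belongs to a minimal dependent set of $j+1\geq2$ light rows of $G_S$, all indexed outside $S$. By genericity and Hall's theorem, these rows meet exactly $j$ columns of $S$. Each of these columns is met at least twice, as all coefficients of the dependence are nonzero. A union bound over the rows, the columns, and $2j$ of the random choices bounds the probability by
\[
\sum_{j=1}^L\binom Lj\binom yj\binom{(b-1)(j+1)}{2j}\Bigl(\frac jr\Bigr)^{2j}\theta_j^{(b-3)(j+1)}\leq\sum_{j=1}^L\Bigl(\frac{e^4b^2k}r\Bigr)^j\theta_j^{(b-3)(j+1)},
\]
where $\theta_j:=1-(y-j)/r$. Under \eqref{eq:typical}, we always have $\theta_j^{b-3}=O(b^{-3})$, so the terms with $j>\sqrt k$ sum to $o(1)$. For $j\leq\sqrt k$ we have $\theta_j^{b-3}=O(x^b)$, so these terms sum to $O(b^2x^{2b})$. The event also requires $i\notin S_s$. Given $S_{s_0}$, this has probability at most $(n-s)/(n-s_0)$, which cancels the weight $n/(n-s)$ up to a constant. The bound on the mean of $X_i$ follows.

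By Markov's inequality, we can fix the supports so that at most $\eta k/2$ light rows have $X_i>x^bn/b^2$ or $|N_i|<b$, and at most $k^{3/2}$ pairs of supports intersect. Make the exceptional rows full. This can only shrink the sets $U^0(S)$.

Now $\nu(S_k)$ has mean at least $(1-3\eta/2-o(1))x^bk$. Its variance is $o(k^2)$, because $p(2b)\leq p(b)^2$. So $\nu(S_k)\geq k-s_0$ with probability $1-o(1)$. By Lemma~\ref{lem:generic}, $U_s=U^0(S_s)$ for $s_0\leq s<k$ on this event, and always for $s\geq k$. Using \eqref{eq:DeltaI} and \eqref{eq:wait}, every request $I$ satisfies
\begin{align*}
\Delta_I&\geq\frac{n(k-s_0)}{n-s_0}\bigl(1-R^m-o(1)\bigr)-m\left(\frac nb(x+x^b)^b+\frac{x^bn}{b^2}\right)\\
&\geq kx^{b-1}\left(1-R^m-\frac{d_0}b-O(\eta)\right).
\end{align*}
Finally, $b(1-R^m)-d_0\geq xa\log(2m)-O(1)$, whereas $b\eta=O(\log(2m)+\log a)$. For large $a$, the last factor is therefore at least $1/b$. So $\Delta_I\geq kx^{b-1}/b\geq c\,m^{-C}x^{d_0}k$.
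\end{proof}

\section{Discussion and open directions}\label{sec:discussion}

Theorem~\ref{thm:criterion} locates exactly the request size from which MDS encoders are optimal on average, over fields with more than $2kn$ elements. Below rate $1/2$, they are optimal only for full recovery. Theorem~\ref{thm:size} shows how much is at stake. At a fixed rate, the best saving is linear in $k$ for fixed $m$, and it decays exponentially as $m$ grows. Near the threshold it is exponentially small in $k$.

The results also bear on the structural question in \cite{GPZ}, where low-weight dual codewords are proposed as a source of faster partial recovery. Such codewords are not needed to beat the MDS value: the encoders that attain equality in \eqref{eq:tradeoff} above have dual distance $k$. The constructions of Section~\ref{sec:size} use rows of weight about $m(n-k)/k$. When the sample misses such a row, one symbol is given up, and the others can be decoded one step earlier.

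Several questions remain. Above rate $1/2$, we have not decided worst-case optimality for $k/(n-k)<k-m<56/\eps$, nor between the two multiples of $\sqrt k$ in Theorem~\ref{thm:worst} and Proposition~\ref{prop:pairs}. The polynomial factor in Theorems~\ref{thm:size} and~\ref{thm:rate} is undetermined. Finally, our lower bounds on recovery times hold over every finite field, but our constructions need fields that grow with $n$. Over a fixed field, where long MDS codes of rate bounded away from $0$ and $1$ do not exist, the optimal encoders remain to be found.

\end{document}
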